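\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Upper and Lower Bounds on Coresets\\
for Integer Projective Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer $(j,k)$-projective clustering fits $k$ flats of dimension $j$ to a set
$P\subseteq\{1,\ldots,\Delta\}^d$. Tukan, Wu, Zhou, Braverman and Feldman gave
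the bound $(8j^3\log(d\Delta))^{O(jk)}$ on the size of constant-factor
$L_\infty$ coresets, and asked for lower bounds. We show that the optimal size
is bounded independently of $d$, and that it lies between $k\,2^{\Omega(jm)}$
and $k(2j\log\Delta)^{O(jm)}$, where $m=\min\{k,\log\Delta\}$. Thus exponential
growth in $jk$ is unavoidable up to $k\approx\log\Delta$, and then it stops. For
large $k$, about $k\Delta^j$ points are necessary, while
$k((1+\gamma)\Delta)^j+1$ points suffice for distortion $O(1/\sqrt\gamma)$. For
Boolean data the optimal size is $k\,2^{\Theta(j)}$ for all $j$ and $k$. Finally,
we remove both $d$ and $|P|$ from the total sensitivity of the $L_2$ and
$M$-estimator objectives, and determine it up to a factor $O(j)$ for large $k$.
\end{abstract}

\section{INTRODUCTION}
A coreset replaces a large point set by a small subset on which every candidate
solution has roughly the same cost. Its size governs the time and memory of
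whatever is run afterwards, so one would like to know which parameters of the
input the size has to depend on. We study this question for projective
clustering.

In $(j,k)$-projective clustering, a solution consists of $k$ affine subspaces,
or flats, of dimension $j$. Its $L_\infty$ cost on a set $P\subseteq\R^d$ of $n$
points is the largest distance from a point of $P$ to the nearest flat, and its
$L_2$ cost is the sum of the squares of these distances. Arbitrary real inputs
have no small coresets once $j,k\ge2$. The usual remedy is to assume that $P$
lies in the grid $[\Delta]^d$. This covers Boolean features, ratings and
quantized vectors, for which $\Delta$ is small and $d$ may be very large.

\subsection{Related Work}
\citet{APV05} constructed $L_\infty$ coresets for $k$ lines in fixed dimension.
\citet{HP04} showed that for two planes in $\R^3$ a coreset may have to contain
the whole input. His points have exponentially large coordinates, and
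\citet{EV05} proved that on the grid, size polylogarithmic in $\Delta$ suffices
when $d$ and $k$ are fixed. The work closest to ours is that of \citet{TWZBF22},
who state the bound $(8j^3\log(d\Delta))^{O(jk)}$ for constant
distortion.\footnote{As written, the recurrence in their size analysis gives an
exponent that is exponential in $k$. We compare with their stated bound. Our
proofs do not use it, and Theorem~\ref{thm:main} implies it.} They leave open
both smaller constructions and lower bounds.

For sum objectives, coresets are usually obtained by sampling, and the sample
size is controlled by the total sensitivity \citep{FL11}. \citet{VX12a} bounded
this quantity through $L_\infty$ coresets, at the cost of a factor $\log n$. The
later bounds for integer projective clustering \citep{VX12b,FSS20,TWZBF22} also
grow with $n$. In the other direction, \citet{LWW21} proved that
$(1+\eps)$-approximate summaries for sum objectives need
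$\widetilde\Omega(jk/\eps^2)$ bits. For $j,k\ge2$, we know of no published bound
on $L_\infty$ coresets or on total sensitivity that is free of both $n$ and $d$.

\subsection{Our Contributions}
Let $S_\xi(j,k,\Delta)$ be the least $s$ such that, \emph{in every dimension
$d$}, every $P\subseteq[\Delta]^d$ has an $L_\infty$ coreset with distortion
$\xi$ and at most $s$ points. The bounds above do not show that this number is
finite. We determine it up to a logarithmic factor in the exponent, for all
$j,k\ge1$ and $\Delta\ge2$. Throughout,
\[ m:=\min\{k,\log\Delta\}. \]

\begin{theorem}[Size of constant-factor coresets]\label{thm:main}
For every fixed $\xi\ge4$,
\[ k\,2^{\Omega(jm)}\ \le\ S_\xi(j,k,\Delta)\ \le\ k\,(2j\log\Delta)^{O(jm)}. \]
If $k\ge\log\Delta$, then $S_\xi(j,k,\Delta)=k\,\Delta^{\Theta(j)}$. The hidden
constants depend only on $\xi$.
\end{theorem}

Hence the exponent $jk$ of \citet{TWZBF22} is nearly optimal when
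$k\le\log\Delta$, and the true growth in $k$ is only linear afterwards. For
Boolean data, their bound $(j\log d)^{O(jk)}$ improves to the optimal
$k\,2^{\Theta(j)}$. When $k$ is large we also identify the base of the
exponential.

\begin{theorem}[Sharp bounds for many flats]\label{thm:many}
Let $\xi>3$ and $u:=j\min\{\Delta-1,\,2\lceil3\xi\ln\Delta\rceil\}$. Then
\[ (k-u+1)\,\Delta^j\ \le\ S_\xi(j,k,\Delta)\ \le\
   k\left(\frac{\Delta}{1-4/(\xi-1)^2}\right)^{j}+1. \]
A coreset $C$ that meets the upper bound can be computed in time $O(nd|C|)$.
\end{theorem}

For example, if $\xi\ge3+\sqrt j$ and $k\ge2u$, then
$S_\xi(j,k,\Delta)=\Theta(k\Delta^j)$ with absolute constants. The ratio of the
two bounds tends to $1$ as $\xi^2/j$ and $k/u$ tend to infinity.

Next, we show that $d$ can be removed at every distortion above $\sqrt2$. This
threshold cannot be lowered, by an example that goes back to \citet{AS15}.

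\begin{theorem}[Dependence on the dimension]\label{thm:dim}
For every $\eps\in(0,1]$,
\[ S_{\sqrt2+\eps}(j,k,\Delta)\le(2jk/\eps)^{O(jk/\eps^4)}(\log\Delta)^{jk}. \]
For fixed $j$ and fixed $\xi<\sqrt2$, some subsets of $\{0,1\}^d$ require
$2^{\Omega(d)}$ points.
\end{theorem}

Our last result concerns sum objectives. Call a loss
$\Psi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is non-decreasing,
vanishes exactly at $0$, and satisfies $\Psi(bx)\le b^2\Psi(x)$ for all $b\ge1$.
The squared loss is admissible. So are the Cauchy, Welsch, Huber, Geman--McClure,
Tukey, $L_1$--$L_2$ and Fair losses, because $\Psi(\sqrt{x})$ is concave for each
of them.

\begin{theorem}[Total sensitivity]\label{thm:sens}
For every admissible loss, every finite multiset in $[\Delta]^d$ has total
sensitivity at most
\[ \min\left\{O(jk\Delta^j),\ k\,(2j\log\Delta)^{O(jm)}\right\}. \]
If $k\ge2j(\Delta-1)$, there is an input with at least $k\Delta^j/2$ points, each
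of which has sensitivity $1$ and belongs to every weighted subset that
approximates all costs within a finite factor.
\end{theorem}

\textbf{Techniques.}
The factor $\log(d\Delta)$ in earlier work counts the scales of the distances from
grid points to a flat. This count does grow with $d$, as Boolean vectors of
weights $1,4,16,\ldots$ show. We use a different fact: the points that matter lie
in a few thin cylinders, and grid points in a thin cylinder around a $j$-flat
behave like points of $[\Delta]^j$. We make this precise in two ways. A volume
argument bounds how many well-separated grid points fit in the cylinder. Sampling
$j$ coordinates moves most of them onto an affine image of $[\Delta]^j$, where
the number of scales no longer involves $d$. The lower bounds are explicit sets
from which no point can be deleted.

\subsection{Preliminaries}
We write $[\Delta]:=\{1,\ldots,\Delta\}$, take $\log$ to base two, and let
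$\|\cdot\|$ be the Euclidean norm. We assume $d>j$. The problem is invariant under
translation, so in examples we use the grid $\{0,\ldots,\Delta-1\}^d$. For
$I\subseteq[d]$, the restriction of $x\in\R^d$ to the coordinates in $I$ is $x_I$.

A \emph{query} is a tuple $\F=(F_1,\ldots,F_k)$ of $j$-flats in $\R^d$, with
repetitions allowed. Let $\dist(p,\F):=\min_i\dist(p,F_i)$ and
$\cost(P,\F):=\max_{p\in P}\dist(p,\F)$.

\begin{definition}[$L_\infty$ coreset]
For $\xi\ge1$, a nonempty set $C\subseteq P$ is a \emph{$\xi$-coreset} if
$\cost(P,\F)\le\xi\cost(C,\F)$ for every query $\F$. We call $\xi$ the
distortion.
\end{definition}

This is the strong notion, with the same flats on both sides, which the reduction
to sum objectives requires. Our lower bounds do not concern subsets that preserve
only the optimal value.

\begin{definition}[Sensitivity]
For a finite multiset $P$ and a loss $\Psi$, let
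$c_P(\F):=\sum_{p\in P}\Psi(\dist(p,\F))$. The \emph{sensitivity} of $p\in P$ is
$\sigma_P(p):=\sup_\F\Psi(\dist(p,\F))/c_P(\F)$, over the queries with
$c_P(\F)>0$. The \emph{total sensitivity} is $\sum_{p\in P}\sigma_P(p)$.
\end{definition}

\section{DIMENSION-FREE $L_\infty$ CORESETS}
We give two constructions. The first has size linear in $k$, and the second has
size polylogarithmic in $\Delta$.

\subsection{$L_\infty$ Coreset of Size Linear in $k$}\label{sec:linear}
Algorithm~\ref{alg:far} is the farthest-first traversal of \citet{Gon85}. It never
looks at a flat. It works because a few thin cylinders cannot cover many
well-separated grid points.

\begin{algorithm}[ht]
\caption{Coreset by farthest-first traversal}\label{alg:far}
\DontPrintSemicolon
\KwIn{$P\subseteq[\Delta]^d$, integers $j,k\ge1$, a distortion $\xi>3$}
\KwOut{A $\xi$-coreset of $P$}
$\kappa:=\big\lfloor\Delta^j\,(1-4/(\xi-1)^2)^{-j}\big\rfloor$\;
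$C:=\{p\}$ for an arbitrary $p\in P$\;
\While{$|C|\le k\kappa$ and $C\ne P$}{
  add to $C$ a point of $P$ that is farthest from $C$\;
}
\Return{$C$}\;
\end{algorithm}

A $j$-flat contains at most $\Delta^j$ grid points; for $\Delta=2$ this is a
well-known observation of \citet{Odl88}. We first prove a robust version. The
proof adapts the homothety argument that \citet{DG62} used for antipodal sets.

\begin{lemma}[Grid points near a flat]\label{lem:pack}
Let $\lambda>2$ and $r\ge0$. Suppose that all points of $X\subseteq[\Delta]^d$ are
within distance $r$ of a $j$-flat $F$, and that their pairwise distances exceed
$\lambda r$. Then $|X|\le\big(\Delta/(1-4/\lambda^2)\big)^j$.
\end{lemma}
\begin{proof}
Write $x=\bar x+e_x$, where $\bar x$ is the projection of $x$ onto $F$. Put
$\beta:=4/\lambda^2$, $\theta:=(1-\beta)/\Delta$ and $K:=\conv\{\bar x:x\in X\}$.
We claim that the sets $K_x:=(1-\theta)\bar x+\theta K\subseteq K$ are pairwise
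disjoint. Comparing volumes in the affine hull of $K$, whose dimension is at most
$j$, then gives $|X|\le\theta^{-j}$.

Fix distinct $x,y\in X$ and let $v:=x-y$, so that $4r^2<\beta\|v\|^2$. As $v$ is an
integer vector, $\|v\|_1\le\|v\|^2$. Hence for all $a,b\in X$,
\[ \ip{v}{\bar a-\bar b}=\ip{v}{a-b}-\ip{e_x-e_y}{e_a-e_b}
   \le(\Delta-1)\|v\|_1+4r^2\le(\Delta-1+\beta)\|v\|^2. \]
By convexity, $\ip{v}{\cdot}$ obeys the same bound on all of $K-K$. On the other
hand,
\[ \ip{v}{\bar x-\bar y}=\|v\|^2-\|e_x-e_y\|^2>(1-\beta)\|v\|^2. \]
If $K_x$ met $K_y$, then $(1-\theta)(\bar x-\bar y)\in\theta(K-K)$, and so
$(1-\theta)(1-\beta)<\theta(\Delta-1+\beta)$. This rearranges to
$1-\beta<\theta\Delta$, which contradicts the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
Let $C$ be the output of Algorithm~\ref{alg:far}. We may assume $C\ne P$, so
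$|C|=k\kappa+1$. Let $\rho:=\max_{p\in P}\dist(p,C)$. By the greedy rule, the
points of $C$ are at pairwise distance at least $\rho$. Take a query $\F$ and let
$r:=\cost(C,\F)$. Some flat of $\F$ is within distance $r$ of $\kappa+1$ points of
$C$. By Lemma~\ref{lem:pack} with $\lambda=\xi-1$, two of them are at distance at
most $(\xi-1)r$. Therefore $\cost(P,\F)\le r+\rho\le\xi r$. Each iteration updates
$n$ distances, in time $O(nd)$.
\end{proof}

\subsection{$L_\infty$ Coreset of Size Polylogarithmic in $\Delta$}
Here we repeatedly find a query on which the current subset fails and add the
point farthest from it. To bound the number of steps, we first move many of the
chosen points close to an affine image of $[\Delta]^j$. This uses a known property
of volume sampling \citep{DRVW06,DW17}. We include a short proof by sequential
sampling; see also \citet{CK24}.

\begin{lemma}[Sampling coordinates]\label{lem:slice}
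For every $j$-flat $F\subseteq\R^d$ there is a random set $I$ of $j$ coordinates
such that $y\mapsto y_I$ is a bijection from $F$ to $\R^j$, and its affine inverse
$A_I$ satisfies
\[ \mathbb{E}\,\|x-A_I(x_I)\|^2\le(j+1)\dist(x,F)^2\qquad\text{for all }x\in\R^d. \]
\end{lemma}
\begin{proof}
We add coordinates to $I$ one at a time. When $|I|=j-t$, every slice
$F_I(x):=\{y\in F:y_I=x_I\}$ will be a $t$-flat, whose direction space $U$ does not
depend on $x$. For $t\ge1$, let $b_i$ be the projection of the $i$-th standard
basis vector onto $U$, and let $\ell_i:=\|b_i\|^2$. The $i$-th coordinate of $b_i$
is $\ell_i$, and $\sum_i\ell_i=t$. Add $i$ to $I$ with probability $\ell_i/t$. The
chosen coordinate is not constant on the slices, so the new slices are
$(t-1)$-flats.

If $y$ is the point of $F_I(x)$ nearest to $x$, then $y+(x_i-y_i)b_i/\ell_i$ lies in
the new slice. Its squared distance from $x$ is $\|x-y\|^2+(x_i-y_i)^2/\ell_i$, which
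has expectation at most $(1+1/t)\|x-y\|^2$. Finally,
$\prod_{t=1}^j(1+1/t)=j+1$.
\end{proof}

\begin{definition}[Ladder]
An \emph{$\eps$-ladder} of length $N$ is a sequence of points $p_t$, queries $\F_t$
and radii $r_t>0$, for $t\in[N]$, such that
\[ \dist(p_s,\F_t)\le r_t\ \text{ for all }s<t,\qquad\text{and}\qquad
   \dist(p_t,\F_t)>(\sqrt2+\eps)\,r_t. \]
\end{definition}

Every subsequence of a ladder is a ladder. We now show that ladders near an affine
image of $[\Delta]^j$ are short. The proof is a Ramsey-type selection of pivots.
Its third step is a form of the layering by distance used by \citet{EV05} and
\citet{TWZBF22}, carried out in $\R^j$. Its second step controls the
high-dimensional errors.

\begin{lemma}[Ladder length]\label{lem:ladder}
Let $\eps\in(0,1]$ and let $A:\R^j\to\R^d$ be affine. Suppose that the points of an
$\eps$-ladder have the form $p_t=A(z_t)+e_t$, with $z_t\in[\Delta]^j$ and
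$\|e_t\|\le2\min_sr_s$. Then its length is at most
\[ \Gamma_\eps=(2jk/\eps)^{O(jk/\eps^4)}(\log\Delta)^{jk}. \]
\end{lemma}
\begin{proof}
Rescale so that $\min_sr_s=1$, and write $\F_t=(F_{t,1},\ldots,F_{t,k})$. Set
\[ \delta:=\frac{\eps}{20},\quad g:=\Big\lceil\frac{j}{\delta^2}\Big\rceil,\quad
   w:=\Big\lceil\frac{16}{\delta^2}\Big\rceil,\quad M:=wk(g+j+1),\quad
   \tau:=\frac{\delta}{12M},\quad B:=\Big\lceil\frac4\tau\Big\rceil. \]

\textbf{Selecting pivots.}
We maintain a set $Q\subseteq[N]$ of surviving indices. To \emph{refine} $Q$ means
to partition it and keep a largest class. We start by refining $[N]$ according to
$\|e_t\|^2\in[0,4]$, using $B$ intervals of length at most $\tau$. Let
$E_0:=\{0\}$. Round $l=1,\ldots,M$ has three steps.
\begin{enumerate}
\item Remove the smallest index $v$ from $Q$, and call it the \emph{pivot} of the
round. Every remaining $t$ has an $i\in[k]$ with $\dist(p_v,F_{t,i})\le r_t$. Refine
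$Q$ by the least such $i$. The surviving value of $i$ is the \emph{color} of $v$.

\item Let $E_l:=E_{l-1}+\R e_v$. If $E_l\ne E_{l-1}$, take a unit vector $\nu\in E_l$
orthogonal to $E_{l-1}$, and refine $Q$ by $\ip{\nu}{e_t}\in[-2,2]$, using $B$
intervals of length at most $\tau$.

\item Skip this step if the color of $v$ is already \emph{finished}. Otherwise, let
$H\subseteq\R^j$ be the affine hull of the points $z_{v'}$ over all pivots $v'$ of
this color so far. Write $H$ as the common zero set of at most $j$ affine functions
whose values on $[\Delta]^j$ are integers of magnitude at most $(j+1)!\,\Delta^j$.
Refine $Q$ as follows. The indices with $z_t\in H$ form one class. Any other index
is classified by the first function $f$ with $f(z_t)\ne0$, the sign of $f(z_t)$, and
$\lfloor\log_{1+\tau}|f(z_t)|\rfloor$. If the class $z_t\in H$ survives, declare the
color finished.
\end{enumerate}
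To find the functions in step 3, extend an affine basis of $H$ made of grid points
to an affine basis of $\R^j$ made of grid points. Take the barycentric coordinates
of the added points, multiplied by the determinant of the basis. By Cramer's rule
these are $(j+1)\times(j+1)$ determinants with rows of the form $(z,1)$. So step 3
uses at most
\[ L:=1+2j\big(1+\log_{1+\tau}((j+1)!\,\Delta^j)\big)\le(2jk/\eps)^{O(1)}\log\Delta \]
classes. While a color is unfinished, each new pivot of that color raises $\dim H$,
and there is only one class when $H=\R^j$. Thus a color is finished no later than
the round of its $(j+1)$-st pivot, and step 3 splits $Q$ at most $jk$ times in all.

Suppose that $N\ge B(2kB)^ML^{jk}$. Then all $M$ rounds can be completed and some
index $t$ survives them. We fix this $t$ and derive a contradiction. Since
$M=O(jk/\eps^4)$, this proves the lemma.

\textbf{The errors.}
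Let $\Pi_l$ be the orthogonal projection onto $E_l$. Divide the rounds into $w$
consecutive windows of $k(g+j+1)$ rounds. The increments of $l\mapsto\Pi_le_t$ are
orthogonal, and their squared norms sum to at most $4$. So some window
$l_0<l\le l_1$ has $\|\Pi_{l_1}e_t-\Pi_{l_0}e_t\|\le2/\sqrt w\le\delta/2$. Put
$c:=\Pi_{l_0}e_t$ and $\alpha:=\|e_t-c\|$.

For the pivot $v$ of a round $l$ in this window, let $u_v:=e_v-\Pi_{l-1}e_v$. These
vectors are pairwise orthogonal and have norm at most $2$. Both $v$ and $t$ survived
the first $l-1$ rounds, so step 2 gives
$\|\Pi_{l-1}(e_v-e_t)\|\le\sqrt M\,\tau\le\delta/2$. Hence
$\|\Pi_{l-1}e_v-c\|\le\delta$. As $\Pi_{l-1}e_v$ and $c$ have norm at most $2$, we get
\begin{equation}\label{eq:noise}
 \|e_v-c-u_v\|\le\delta,\qquad
 \|u_v\|^2\ge\big(\|e_t\|^2-\tau\big)-\big(\|c\|^2+4\delta\big)\ge\alpha^2-5\delta.
\end{equation}
Some color $i$ has at least $g+j+1$ pivots in the window. Let $V$ consist of the last
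$g$ of them. All indices in $V\cup\{t\}$ survived the round in which color $i$ was
finished.

\textbf{The grid parts.}
Let $v_0,\ldots,v_a$, where $a\le j$, be the pivots of color $i$ up to and including
that round, and write $\zeta_b:=z_{v_b}$. For $1\le b\le a$, step 3 in the round of
$v_{b-1}$ provides, after scaling, an affine function $f_b$ that vanishes at
$\zeta_0,\ldots,\zeta_{b-1}$ and takes values in $[1,1+\tau]$ at
$\zeta_b,\ldots,\zeta_a$ and at $z_s$ for every $s\in V\cup\{t\}$. Fix such an $s$.
Since $z_s$ is in the affine hull of $\zeta_0,\ldots,\zeta_a$, we can write
\[ z_s-\zeta_a=\sum_{h=1}^a\mu_h(\zeta_h-\zeta_{h-1}). \]
Apply the linear part of $f_b$. The left side has magnitude at most $\tau$. The
coefficient of $\mu_h$ is $0$ for $h<b$, at least $1$ for $h=b$, and of magnitude at
most $\tau$ for $h>b$. So $|\mu_b|\le\tau(1+\sum_h|\mu_h|)$. Summing over $b$ and using
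$j\tau\le1/2$ gives $\sum_h|\mu_h|\le2j\tau$.

Let $R(x)$ be $x$ minus its projection onto $F_{t,i}$, so that
$\|R(x)\|=\dist(x,F_{t,i})$. The map $R$ is affine, and its linear part $\Pi$ is an
orthogonal projection with a $j$-dimensional kernel. By step 1, every pivot $v$ of
color $i$ has $\|R(p_v)\|\le r_t$. Hence $\|R(A(\zeta_h))\|\le r_t+2\le3r_t$ for all $h$,
and
\begin{equation}\label{eq:grid}
 \|R(A(z_s))-R(A(\zeta_a))\|\le2j\tau\cdot6r_t\le\delta r_t
 \qquad\text{for all }s\in V\cup\{t\}.
\end{equation}

\textbf{The contradiction.}
Let $y:=R(A(\zeta_a))+\Pi c$. By \eqref{eq:noise} and \eqref{eq:grid}, every $v\in V$
satisfies $\|y+\Pi u_v\|\le(1+2\delta)r_t$. In particular $\|y\|\le4r_t$. By
orthogonality, $\|\sum_{v\in V}u_v\|\le2\sqrt g$ and
$\sum_{v\in V}\|u_v-\Pi u_v\|^2\le4j$. Averaging $\|y+\Pi u_v\|^2$ over $V$ therefore
gives
\[ (1+2\delta)^2r_t^2\ \ge\ \|y\|^2-\frac{16r_t}{\sqrt g}+\alpha^2-5\delta-\frac{4j}{g}. \]
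As $r_t\ge1$ and $g\ge j/\delta^2$, it follows that
$\|y\|^2+\alpha^2\le(1+25\delta+8\delta^2)r_t^2\le(1+26\delta)r_t^2$. Using
\eqref{eq:grid} for $s=t$, we conclude that
\[ \dist(p_t,F_{t,i})\le\|y\|+\alpha+\delta r_t
   \le\big(\sqrt2\,(1+13\delta)+\delta\big)r_t<(\sqrt2+\eps)\,r_t. \]
This contradicts the definition of a ladder.
\end{proof}

It remains to arrange that the chosen points lie in cylinders that are thin compared
with \emph{every} radius of the ladder. We do so by treating the most expensive
queries first.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dim}]
Let $\xi:=\sqrt2+\eps$, and start with $C$ consisting of one point of $P$. Call $\F$
\emph{violated} if $\cost(P,\F)>\xi\cost(C,\F)$. At step $t=1,2,\ldots$, stop if no
query is violated. Otherwise let $\rho_t>0$ be the supremum of $\cost(P,\F)$ over the
violated queries. It is finite because $\cost(P,\F)\le\cost(C,\F)+\mathrm{diam}(P)$.
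Put $r_t:=\rho_t/\xi$, choose a violated query $\F_t$ with
$\cost(P,\F_t)>(\sqrt2+\eps/2)r_t$, and add to $C$ a point $p_t\in P$ farthest from
$\F_t$.

Before this addition $\cost(C,\F_t)<r_t$. So $p_t$ is new, the process stops after
some number $N$ of steps with a $\xi$-coreset of size $N+1$, and its steps form an
$(\eps/2)$-ladder. The family of violated queries only shrinks, so
$r_1\ge\cdots\ge r_N=:r$.

At least $(N-1)/k$ of the points $p_1,\ldots,p_{N-1}$ lie within distance $r$ of one
flat $F$ of $\F_N$. By Lemma~\ref{lem:slice} and Markov's inequality, there is a set
$I$ such that at least half of these points satisfy
$\|p-A_I(p_I)\|^2\le2(j+1)r^2\le4jr^2$. For such a point $p$, with projection $\bar p$
onto $F$, the vector $\bar p-A_I(p_I)$ lies in a fixed $j$-dimensional ball of radius
$2\sqrt j\,r$. Cover this ball by at most $(1+4\sqrt j)^j$ balls of radius $r$, and keep
the points whose vectors fall in a most popular one. If its center is $o$, the kept
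points satisfy $\|p-(A_I(p_I)+o)\|\le2r$. Lemma~\ref{lem:ladder} applies to them with
$A:=A_I+o$. Hence
\[ N-1\le2k\,(1+4\sqrt j)^j\,\Gamma_{\eps/2}. \qedhere \]
\end{proof}

\section{LOWER BOUNDS}
We construct inputs that have no coreset other than themselves. The following
property of subsets of $\R^j$ is the starting point.

\begin{definition}[Isolated set]
A finite set $W\subseteq\R^j$ is \emph{$(u,\eta)$-isolated} if for every $w\in W$ there
are affine functions $h_1,\ldots,h_u:\R^j\to\R$ with $h_1(w)=\cdots=h_u(w)=1$ and
$\min_i|h_i(w')|\le\eta$ for all $w'\in W\setminus\{w\}$.
\end{definition}

As in the example of \citet{HP04}, one additional coordinate turns values of affine
functions into distances from flats.

\begin{lemma}[Lifting]\label{lem:lift}
Let $W\subseteq\{0,\ldots,\Delta-1\}^j$ be $(u,\eta)$-isolated, with $1\le u\le k$ and
$\eta<1/\xi$. In dimension $d=j+\lceil\log k\rceil+1$ there is a set $P$ of
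$(k-u+1)|W|$ grid points whose only $\xi$-coreset is $P$. If $\eta=0$, then for every
$p\in P$ the flats of some query cover $P\setminus\{p\}$ and miss $p$.
\end{lemma}
\begin{proof}
Let $Y\subseteq\{0,1\}^{\lceil\log k\rceil}$ have $k-u+1$ elements, and let
$P:=W\times Y\times\{0\}$. Fix $p=(w,y,0)\in P$, and let $h_1,\ldots,h_u$ be the
functions for $w$. For $\theta>0$, let $\F$ consist of the $k-u$ flats
$\R^j\times\{y'\}\times\{0\}$ with $y'\in Y\setminus\{y\}$ and the $u$ flats
\[ G_i:=\{(x,y,\theta h_i(x)):x\in\R^j\}. \]
The former flats contain all points of $P$ with $y'\ne y$ and are at distance at least
$1$ from $p$. The distance from $(x,y,0)$ to $G_i$ is
$\theta|h_i(x)|/\sqrt{1+\theta^2\|\nabla h_i\|^2}$. Thus
$\cost(P\setminus\{p\},\F)\le\theta\eta$, while $\dist(p,\F)/\theta\to1$ as
$\theta\to0$. Both claims follow by taking $\theta$ small.
\end{proof}

\subsection{Lower Bound for Many Flats}
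With enough flats, the whole grid $[\Delta]^j$ is isolated.

\begin{lemma}\label{lem:whole}
For every $\xi\ge1$, the set $\{0,\ldots,\Delta-1\}^j$ is both $(j(\Delta-1),0)$-isolated
and $(2j\lceil3\xi\ln\Delta\rceil,\frac1{2\xi})$-isolated.
\end{lemma}
\begin{proof}
Fix a grid point $w$. For the first claim, use the functions $(x_i-a)/(w_i-a)$ with
$i\in[j]$ and $a\in\{0,\ldots,\Delta-1\}\setminus\{w_i\}$. For the second, let
$q:=1+\frac1{2\xi}$, so that $\ln q\ge\frac1{3\xi}$. Use the functions
$1\pm(x_i-w_i)/q^l$ with $i\in[j]$ and $0\le l<\lceil3\xi\ln\Delta\rceil$. Any other grid
point $w'$ has a coordinate with $1\le|w_i'-w_i|<\Delta$. Then
$q^l\le|w_i'-w_i|<q^{l+1}$ for some $l$ in this range, and one of the two signs gives a
value of magnitude less than $\frac1{2\xi}$.
\end{proof}

Lemmas~\ref{lem:lift} and~\ref{lem:whole} give the lower bound in
Theorem~\ref{thm:many}, which is vacuous if $u>k$. That theorem is now proved.

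\subsection{Lower Bound for All Parameters}
For smaller $k$, we use an isolated set as the set of digits of a positional number
system. The sizes then multiply, while the numbers of functions only add.

\begin{lemma}[Products]\label{lem:digits}
Let $\xi\ge1$. Suppose that $V\subseteq\{0,\ldots,D\}^j$ is $(u,\frac1{4\xi})$-isolated by
functions that are $2$-Lipschitz for the $\ell_\infty$ norm. For integers
$b\ge1+8\xi D$ and $\ell\ge1$, the set
\[ W:=\Big\{\sum_{l=0}^{\ell-1}b^lv_l:\ v_0,\ldots,v_{\ell-1}\in V\Big\}
   \subseteq\{0,\ldots,b^\ell-1\}^j \]
has $|V|^\ell$ points and is $(u\ell,\frac1{2\xi})$-isolated.
\end{lemma}
\begin{proof}
Since $b>D$, a point of $W$ determines its digits. Fix $w=\sum_lb^lv_l$. For every $l$
and each of the $u$ functions $h$ for $v_l$, take the function
$x\mapsto h(v_l+b^{-l}(x-w))$, which equals $1$ at $w$. Let $w'=\sum_lb^lv_l'$ be another
point, and let $l$ be the highest position with $v_l'\ne v_l$. Then $v_l+b^{-l}(w'-w)$ is
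within $\ell_\infty$ distance $D/(b-1)\le\frac1{8\xi}$ of $v_l'$. So one of the functions
for position $l$ has magnitude at most $\frac1{4\xi}+\frac2{8\xi}$ at $w'$.
\end{proof}

We need the standard existence of nearly orthogonal sign vectors. For $0<\gamma<1$ and
$q\ge1$, there are
\begin{equation}\label{eq:code}
 \lfloor e^{\gamma^2q/4}\rfloor\text{ vectors in }\{-1,1\}^q
 \text{ whose pairwise inner products have magnitude at most }\gamma q.
\end{equation}
Indeed, by Hoeffding's inequality a random pair fails with probability at most
$2e^{-\gamma^2q/2}$, and a union bound applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\le\log\Delta$, the upper bound follows from Theorem~\ref{thm:dim} with $\eps=1$. If
$k\ge\log\Delta$, Theorem~\ref{thm:many} gives
$S_\xi\le k(9\Delta/5)^j+1\le k\Delta^{O(j)}=k\,2^{O(jm)}$.

For the lower bound, apply \eqref{eq:code} with $q=j$ and $\gamma=\frac1{4\xi}$, and write
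the resulting vectors as $2v-\mathbf 1$ with $v\in\{0,1\}^j$. The points $v$ form a
$(1,\frac1{4\xi})$-isolated set, by the $2$-Lipschitz functions
$x\mapsto\frac1j\ip{2v-\mathbf 1}{2x-\mathbf 1}$. Two adjacent vertices of the cube also form
such a set. Let $V$ be the larger of the two sets, so that
\[ |V|\ge\max\{2,\lfloor e^{j/(64\xi^2)}\rfloor\}\ge e^{j/(128\xi^2)}. \]
Apply Lemma~\ref{lem:digits} with $D=1$, $b:=\lceil9\xi\rceil$ and
\[ \ell:=\min\big\{\lceil k/2\rceil,\ \max\{1,\lfloor\log_b\Delta\rfloor\}\big\}=\Omega(m). \]
The resulting set fits in the grid: either $b^\ell\le\Delta$, or $\ell=1$ and the set is $V$.
Lemma~\ref{lem:lift} gives $S_\xi\ge\frac k2|V|^\ell$. Applied to $V$ itself, it gives
$S_\xi\ge2k$. The geometric mean of these two bounds is $k|V|^{\ell/2}=k\,2^{\Omega(jm)}$.
For $k\ge\log\Delta$ this is $k\Delta^{\Omega(j)}$.
\end{proof}

\begin{remark}[The base must grow with $\Delta$]
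Let $j,k\ge2$, $\beta:=\lceil9\xi\rceil$ and $\ell:=\lfloor k/2\rfloor$, and suppose that
$T:=\lfloor(\log_\beta\Delta)/\ell\rfloor\ge1$. Following \citet{HP04}, take the $T$ digits
$v=(\beta^a,\beta^{T-1-a},0,\ldots,0)$ with $0\le a<T$. They are
$(2,\frac1{4\xi})$-isolated by the functions $x_1/v_1$ and $x_2/v_2$.
Lemma~\ref{lem:digits} with $b=\beta^T$ and Lemma~\ref{lem:lift} give $S_\xi\ge T^\ell$. For
fixed $\xi$, large $\Delta$ and $k\le\sqrt{\log\Delta}$, this is $(\log\Delta)^{\Omega(k)}$.
\end{remark}

\subsection{Distortion Below $\sqrt2$}
We finish the proof of Theorem~\ref{thm:dim} with the argument of \citet{AS15} for enclosing
balls. Given $\xi<\sqrt2$, choose $\gamma\in(0,1)$ with $\xi^2(1+\gamma)<2$. Let
$q:=d-j$, let $X\subseteq\{-1,1\}^q$ be as in \eqref{eq:code}, and let
$P:=X\times\{1\}^j$. This set has $2^{\Omega(d)}$ points and is similar to a subset of
$\{0,1\}^d$. For $x\in X$, consider $k$ copies of the flat $\{-x\}\times\R^j$. The point of
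$P$ over $x$ is at distance $2\sqrt q$ from this flat, and every other point is at distance at
most $\sqrt{2(1+\gamma)q}$. So every $\xi$-coreset contains all of $P$. \qed

\section{APPLICATIONS}
We now turn to the $L_2$ and $M$-estimator objectives. The first step of the proof is the
reduction of \citet{VX12b}, except that we move the points by Lemma~\ref{lem:slice} in place of
an orthogonal projection, which would destroy the grid structure. The second step replaces the
peeling argument of \citet{VX12a} by ladders ordered by multiplicity. This is what removes the
factor $\log n$.

\begin{lemma}[Weighted grids]\label{lem:weighted}
Let $\Psi$ be admissible, and let $X$ be a finite multiset supported on an affine image of
$[\Delta]^j$. Then the total sensitivity of $X$ is at most
$\min\{\Delta^j,\ 9\Gamma_1(1+j\ln\Delta)\}$.
\end{lemma}
\begin{proof}
For a point $x$ of multiplicity $\omega(x)$, let $s(x):=\omega(x)\sigma_X(x)\le1$. The total
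sensitivity is the sum of $s(x)$ over at most $\Delta^j$ distinct points, which gives the first
bound.

Fix $\theta\in(0,1)$, and list the $N$ distinct points with $s(x)>\theta$ by non-increasing
multiplicity. Each of them has a query $\F_x$ with
$\omega(x)\Psi(\dist(x,\F_x))>\theta\,c_X(\F_x)$. Let $r_x:=\dist(x,\F_x)/3>0$. Say that $x$
conflicts with an earlier point $x'$ if $\dist(x',\F_x)>r_x$. By admissibility and the
ordering, such an $x'$ contributes to $c_X(\F_x)$ at least one ninth as much as $x$ does. So
$x$ conflicts with fewer than $9/\theta-9$ earlier points. Greedy coloring now yields a
conflict-free subsequence of length at least $\theta N/9$. It is a $1$-ladder, because
$3>\sqrt2+1$, and Lemma~\ref{lem:ladder} with all $e_t=0$ gives $N\le9\Gamma_1/\theta$. Hence
the $l$-th largest value of $s$ is at most $9\Gamma_1/l$. Summing over $l\le\Delta^j$ gives the
second bound.
\end{proof}

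\begin{proof}[Proof of Theorem~\ref{thm:sens}]
For each $p\in P$, fix a query $\F_p$ with $c_P(\F_p)>0$. It suffices to bound
$\sum_p\Psi(\dist(p,\F_p))/c_P(\F_p)$. Let $\F^*$ be a cheapest of these queries, let
$c^*:=c_P(\F^*)$, and assign each point to a nearest flat of $\F^*$.

Apply Lemma~\ref{lem:slice} to each flat of $\F^*$, and move each point $p$ assigned to it to
$\hat p:=A_I(p_I)$. Admissibility gives $\Psi(y)\le(1+y^2/x^2)\Psi(x)$ for $x>0$, and a point
on its flat does not move. Hence
$\mathbb{E}\,\Psi(\|p-\hat p\|)\le(j+2)\Psi(\dist(p,\F^*))$. Fix an outcome with
\[ \sum_{p\in P}\Psi(\|p-\hat p\|)\le(j+2)\,c^*. \]
The multiset $\hat P$ of moved points is a union of $k$ multisets as in
Lemma~\ref{lem:weighted}. Adding points to a multiset cannot increase a sensitivity, so the
total sensitivity of $\hat P$ is at most
$\hat T:=k\min\{\Delta^j,\,9\Gamma_1(1+j\ln\Delta)\}$.

Admissibility also gives $\Psi(x+y)\le4\Psi(x)+4\Psi(y)$. Therefore
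\[ c_{\hat P}(\F_p)\le4c_P(\F_p)+4(j+2)c^*\le4(j+3)\,c_P(\F_p), \]
and
\[ \frac{\Psi(\dist(p,\F_p))}{c_P(\F_p)}
   \le\frac{4\Psi(\|p-\hat p\|)}{c^*}+16(j+3)\,\sigma_{\hat P}(\hat p). \]
Summing over $p$ bounds the total sensitivity of $P$ by $4(j+2)+16(j+3)\hat T$. This is
$O(jk\Delta^j)$. It is also at most $k(2j\log\Delta)^{O(jm)}$, by the first term of $\hat T$
when $k\ge\log\Delta$ and by the second otherwise.

For the lower bound, apply Lemma~\ref{lem:lift} with $\eta=0$ to the first claim of
Lemma~\ref{lem:whole}. We obtain $(k-j(\Delta-1)+1)\Delta^j\ge k\Delta^j/2$ points, each of
which is the only point with positive loss for some query. Its sensitivity is therefore $1$,
and a weighted subset that omits it reports cost zero for a query of positive cost.
\end{proof}

\begin{remark}[Rescaled features]
All of our upper bounds remain true if each coordinate ranges over its own arithmetic
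progression of $\Delta$ real numbers. Lemma~\ref{lem:pack} needs only
$|v_i||a_i-b_i|\le(\Delta-1)v_i^2$, and the other proofs need only that $p_I$ lies in an
affine image of $[\Delta]^j$. In particular, standardizing the features does not change the
bounds.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}
We have shown that constant-factor $L_\infty$ coresets for integer projective clustering need
no dependence on the ambient dimension, and that their optimal size is $k$ times an exponential
in $j\min\{k,\log\Delta\}$, up to a factor $O(\log(2j\log\Delta))$ in the exponent. This gap
vanishes for $k\ge\log\Delta$; we have not closed it for smaller $k$.

Three further questions remain. First, is $O(k\Delta^j)$ achievable with distortion independent
of $j$? Second, Theorem~\ref{thm:dim} is an existence result, because its proof searches for
violated queries, and a construction as fast as Algorithm~\ref{alg:far} would be useful. Third,
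standard sensitivity sampling multiplies the total sensitivity by a pseudo-dimension that grows
with $d$. Theorem~\ref{thm:sens} removes $n$ and $d$ from the first factor only.

\end{document}
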